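# ON THE CONES THAT ADMIT A LEAST-ELEMENT THEORY OF LINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang characterized the matrices whose feasible linear complementarity problems all have least-element solutions under some simplicial cone ordering. We ask how far this theory extends when complementarity is taken over a proper cone $K\subseteq R^n$ instead of the nonnegative orthant. Call $K$ *admissible* if, for some matrix and some simplicial cone ordering, the problem over $K$ is feasible and has a least-element solution for every constant vector $q$. We prove that admissible cones are polyhedral, and we characterize the matrices and orderings that occur. We then show that every proper polyhedral cone in $R^3$ with at most eight facets is admissible, and we construct one with nine facets that is not. It follows that nine is the least number of vertices of a convex polygon having no two balanced projective copies. The example given by Dobbins has twelve.

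AMS Subject Classification: 90C33, 15B48, 52B11

Key Words: cone orderings, least elements, generalized complementarity, balanced polygons

### EXPLANATION

A complementarity problem whose solution is the least feasible point can be solved by minimizing a linear function. Pang showed that more problems have this property when the meaning of "least" may be chosen to suit the matrix. This paper determines what that freedom can achieve for problems with conic constraints.

## 1. INTRODUCTION

Cottle and Veinott [3] characterized Minkowski matrices by the property that every associated linear complementarity problem has a unique solution, which is the least element of the feasible set. Pang [12] replaced the usual ordering by the ordering induced by an arbitrary simplicial cone, and so characterized the class $\mathcal C$ of what are now called hidden Z-matrices. He mentions, without pursuing it, that a cone also enters the generalized complementarity problem [6], where it takes the place of the orthant. There are thus two cones in play: a cone $K$ defining the problem and a cone $C$ defining the ordering.

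The least-element theories of Cryer and Dempster [4], Riddell [14], and Borwein and Dempster [1] are set in vector lattices, which for closed cones in $R^n$ means simplicial cones. Some negative results point the same way. The semidefinite ordering has least upper bounds only for comparable pairs [8], and a proper cone whose metric projection is isotone in its own ordering is simplicial [7]. Isotonicity of the projection under a second ordering, a different property from ours, is studied in [11]. These results leave open which cones $K$ have a least-element theory when both the matrix and $C$ may be chosen freely.

We consider mainly matrices for which every problem is feasible. Some such condition is needed, since the zero matrix has least-element solutions over every cone. Under this condition $K$ need not be simplicial, but it must be polyhedral. The matrices are characterized by a condition on the faces of $K$. For the orthant this is the $n$-step vector condition, whose relation to hidden Minkowski matrices is due to Pang and Chandrasekaran [13] and to Morris and Lawrence [10].

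Polyhedrality is not sufficient. The remaining obstruction is related to the perfectly centered polytopes of Broadie [2] and the balanced pairs of Dobbins [5]. Dobbins derived a polytope without an antiprism from a 12-gon having no two balanced projective copies. This is the smallest earlier example known to us. We lower twelve to nine and prove that nine is best possible. Two ideas used below appear in [5]: counting alternations in the way directions must turn, and combining inequalities over a symmetry group.

Section 2 fixes the notation and lists the results we use. Section 3 gives the characterization over an arbitrary proper cone. Section 4 establishes the threshold of nine facets in $R^3$.

## 2. BACKGROUND

**2.1. Basic Definitions and Notations.** All cones are convex. A cone is *proper* if it is closed and pointed and has nonempty interior. We write $\operatorname{pos}$ for the conical hull, $\operatorname{ri}$ for the relative interior, and $S^*=\{y: x^Ty\ge0\text{ for all }x\in S\}$. Throughout, $K$ is a proper cone in $R^n$.

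For a face $F$ of $K$, put $F^\triangle=K^*\cap F^\perp$. We call $F$ *regular* if $\dim F+\dim F^\triangle=n$. The faces $\{0\}$ and $K$ are regular, as is every face of a polyhedral cone.

The problem $(q,M,K)$ is to find $x$ with
$$x\in K,\qquad q+Mx\in K^*,\qquad x^T(q+Mx)=0 .$$
The first two conditions define the feasible set $X(q)$. It is nonempty exactly when $q$ lies in $Q=K^*-MK$.

A closed pointed cone $C$ is an *ordering cone* for $M$ if, for every $q\in Q$, there is a solution $x(q)$ with $X(q)\subseteq x(q)+C$. This least element is unique, and we put $w(q)=q+Mx(q)$. Let $\mathcal C(K)$ be the class of matrices having an ordering cone. Every closed pointed cone lies in a simplicial one, so requiring $C$ to be simplicial gives the same class. The cone $K$ is *admissible* if $Q=R^n$ for some $M\in\mathcal C(K)$.

Consider two convex polygons with correspondingly numbered vertices and with the origin in their interiors. They are *balanced* [5] if the outer normal of each edge of the first points into the relative interior of the corresponding edge of the second. Projective copies of a polygon retain its numbering.

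**2.2. Known Results.**

**Theorem 2.1.** (Pang [12]) $M\in\mathcal C(R^n_+)$ if and only if there are Z-matrices $X,Y$ and vectors $r,s\ge0$ with $MX=Y$ and $r^TX+s^TY>0$.

**Theorem 2.2.** (Dobbins [5, Lemma 3.6]) No two projective copies of the 12-gon with vertices $(\pm8,\pm5)$, $(\pm7,\pm7)$, $(\pm5,\pm8)$ are balanced.

These two theorems are stated for comparison. The next is used in the proofs.

**Theorem 2.3.** (Moreau [9]) Every $z\in R^n$ is uniquely $x-w$ with $x\in K$, $w\in K^*$ and $x^Tw=0$. Here $x=\Pi z$ is the metric projection of $z$ onto $K$.

If $F$ is regular, then $F-F^\triangle$ is a closed cone with nonempty interior, on which $\Pi$ is the orthogonal projection onto the span of $F$. Distinct faces have distinct spans. Hence

(2.1) the cones $F-F^\triangle$, for distinct regular faces $F$, have disjoint interiors.

By invariance of domain, a continuous injection of $R^n$ into itself is open. Hence

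(2.2) a continuous, injective, positively homogeneous map $R^n\to R^n$ is onto.

We also use Helly's theorem, Gordan's theorem of the alternative, and the fact that a finite convex function on an open set is locally Lipschitz and almost everywhere differentiable. See [15].

## 3. LEAST ELEMENTS OVER A PROPER CONE

We begin by showing that, locally, least-element solutions involve only finitely many faces, all of them regular.

**Proposition 3.1.** Let $C$ be an ordering cone for $M$. Each point of $\operatorname{int}Q$ has a neighborhood $N$ and a finite family $\mathcal F$ of regular faces such that

(3.1a) for every $q\in N$, some $F\in\mathcal F$ satisfies $x(q)\in F$ and $w(q)\in F^\triangle$;

(3.1b) $C^*\subseteq F^\triangle+M^TF$ for every $F\in\mathcal F$.

**Proof:** For $p\in C^*$, the number $p^Tx(q)$ is the minimum of $p^Tx$ over $X(q)$. It is therefore a convex, positively homogeneous function of $q\in Q$. Since $C^*$ has nonempty interior, $x(\cdot)$ is locally Lipschitz and almost everywhere differentiable on $\operatorname{int}Q$.

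Let $N\subseteq\operatorname{int}Q$ be an open ball about the given point on which $x(\cdot)$ is Lipschitz. Fix $q\in N$ at which it has a derivative $D$, and put $E=I+MD$. Homogeneity gives $x(q)=Dq$ and $w(q)=Eq$. Define
$$y(p)=-D^Tp,\qquad v(p)=p-M^Ty(p)=(I+DM)^Tp .$$

Let $p\in C^*$. Convexity gives $p^Tx(q')\ge p^TDq'$ for all $q'\in Q$. If $x'\in K$ and $w'\in K^*$, then $x'$ is feasible for $q'=w'-Mx'$. Thus $p^Tx'\ge p^TD(w'-Mx')$, that is,
$$v(p)^Tx'+y(p)^Tw'\ge0,$$
with equality at $(x(q),w(q))$. It follows that $v(p)\in K^*$, $y(p)\in K$ and $v(p)^Tx(q)=0$. The nonnegative function $v(p)^Tx(\cdot)$ is then minimized at $q$, so $v(p)^TD=0$. As $C^*$ spans $R^n$,
$$DE=(I+DM)D=0 .$$

Let $W$ be the range of $D$. The map $h\mapsto(Dh,Eh)$ is injective because $h=Eh-MDh$. It takes values in the $n$-dimensional space $W\times\ker D$, so it is onto that space. Complementarity at $q$ and at $q+th$ gives
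$$\big(x(q+th)-x(q)\big)^T\big(w(q+th)-w(q)\big)\le0,$$
and hence $(Dh)^T(Eh)\le0$. Thus $\xi^T\eta\le0$ for all $\xi\in W$ and $\eta\in\ker D$, which forces $\ker D=W^\perp$.

Consequently the vectors $y(p)$, $p\in C^*$, span $W$. The vectors $v(p)$ lie in $W^\perp$, and they span it because $\ker(I+DM)\subseteq W$. The set $F=K\cap W$ is the intersection of the faces $K\cap v(p)^\perp$, so it is a face. It spans $W$, and $F^\triangle$ spans $W^\perp$. Thus $F$ is regular, $x(q)\in F$ and $w(q)\in F^\triangle$. The identity $p=v(p)+M^Ty(p)$ gives (3.1b).

Let $\mathcal F$ consist of the faces so obtained from the points of differentiability in $N$. To see that $\mathcal F$ is finite, fix a ball $B\subseteq C^*$ of radius $\rho>0$. The linear map $\Phi p=y(p)-v(p)$ sends $B$ into $F-F^\triangle$. Since $y(p)\perp v(p)$,
$$\|p\|\le(1+\|M\|)\,\|\Phi p\| .$$
So $\Phi B$ contains a ball of radius $\rho/(1+\|M\|)$. Since $D$ is bounded on $N$, all the sets $\Phi B$ lie in one bounded set. By (2.1) and a comparison of volumes, $\mathcal F$ is finite. Finally, (3.1a) holds on a dense subset of $N$, and it extends to $N$ by continuity. ∎

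**Theorem 3.2.** Let $K\subseteq R^n$ be a proper cone and $M\in R^{n\times n}$. The following are equivalent:

(3.2a) $M\in\mathcal C(K)$, and $(q,M,K)$ is feasible for every $q$.

(3.2b) $K$ is polyhedral, and the cones $F^\triangle+M^TF$, for all faces $F$ of $K$, have a common interior point.

In that case every problem $(q,M,K)$ has exactly one solution, and a closed pointed cone $C$ is an ordering cone if and only if $C^*\subseteq\bigcap_F(F^\triangle+M^TF)$.

**Proof:** (3.2a) ⇒ (3.2b). Let $C$ be any ordering cone, and apply Proposition 3.1 at the origin. By homogeneity, (3.1a) holds for all $q$. The map $q\mapsto x(q)-w(q)$ is continuous and positively homogeneous. It is injective by Theorem 2.3, since $q=w(q)-Mx(q)$. By (2.2),
$$R^n=\bigcup_{F\in\mathcal F}(F-F^\triangle).$$
In view of (2.1), every regular face belongs to $\mathcal F$.

For each $F\in\mathcal F$ other than $K$, choose a closed halfspace that contains $K$ and whose interior misses $F-F^\triangle$. A point interior to all these halfspaces must lie in $K$. Hence $K$ is their intersection, and is polyhedral. All its faces are therefore regular and belong to $\mathcal F$. Now (3.1b) gives $C^*\subseteq\bigcap_F(F^\triangle+M^TF)$, and (3.2b) follows.

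(3.2b) ⇒ (3.2a). Let $C$ be a closed pointed cone with $C^*$ inside this intersection. The polar of the intersection is one such cone. Suppose that $x$ solves $(q,M,K)$, and put $w=q+Mx$ and $F=K\cap w^\perp$. Each $p\in C^*$ is $v+M^Ty$ with $v\in F^\triangle$ and $y\in F$. For $x'\in X(q)$,
$$p^T(x'-x)=v^Tx'+y^T(q+Mx')\ge0 .$$
So $X(q)\subseteq x+C$. In particular, each problem has at most one solution.

For any $z$, the point $\Pi z$ solves the problem with $q=(\Pi z-z)-M\Pi z$. By uniqueness, this map $z\mapsto q$ is injective. By (2.2) it is onto, so every problem has a solution. ∎

**Example.** Admissible cones need not be simplicial. Let $K=\{(t,u):\|u\|_\infty\le t\}$, $M=I$ and $p=(1,0)$. Then $p$ is interior to $K$ and to $K^*$. Every other face $F$ has a relative interior point $(1,s)$, where $s$ has $k\ge1$ entries equal to $\pm1$ and the rest zero. We have $(k,-s)\in\operatorname{ri}F^\triangle$, and these two vectors sum to $(k+1)p$. So (3.2b) holds.

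For many nonpolyhedral cones, dropping the feasibility requirement adds only trivial cases.

**Corollary 3.3.** Let $n\ge2$, and suppose that $\{0\}$ and $K$ are the only regular faces of $K$. Then $M\in\mathcal C(K)$ if and only if $-MK\subseteq K^*$ or $K^*\subseteq-MK$.

**Proof:** Let $M\in\mathcal C(K)$. By Proposition 3.1, each nonzero $q\in\operatorname{int}Q$ satisfies exactly one of $x(q)=0$ and $w(q)=0$. The set of these $q$ is connected, so by continuity the same alternative holds throughout. In the first case $Q\subseteq K^*$. In the second, $M$ is nonsingular and $Q\subseteq-MK$. Since $Q$ contains both $K^*$ and $-MK$, one of the inclusions follows.

Conversely, under the first inclusion take $x(q)=0$ and $C=K$. Under the second take $x(q)=-M^{-1}q$ and $C=M^{-1}K^*$. ∎

**Remark.** The corollary covers the second-order cones with $n\ge3$. It also covers the cones of real positive semidefinite matrices of order $k\ge2$, because a face of rank $r$ has $\dim F+\dim F^\triangle=n-r(k-r)$.

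## 4. POLYHEDRAL CONES IN THREE DIMENSIONS

Write $[\cdot,\cdot,\cdot]$ for the determinant in $R^3$. An *$m$-gon*, $m\ge3$, is now a sequence $y_0,\dots,y_{m-1}\in R^3$ with $[y_i,y_j,y_k]>0$ for $i<j<k$. Equivalently, it lists generators of the extreme rays of a proper polyhedral cone in positive cyclic order. Subscripts of vectors are read modulo $m$.

**Definition 4.1.** An *interlacing* of two $m$-gons $(y_i)$ and $(z_i)$ is a pair of linear maps $U,V:R^3\to R^2$ such that the vectors $a_i=Uy_i$ and $b_i=Vz_i$ are nonzero and have arguments $\alpha_i,\beta_i$ satisfying
$$\alpha_i<\beta_i<\alpha_{i+1},\qquad \alpha_{i+1}-\alpha_i<\pi,\qquad\beta_{i+1}-\beta_i<\pi$$
for all integers $i$, where $\alpha_{i+m}=\alpha_i+2\pi$ and $\beta_{i+m}=\beta_i+2\pi$.

In an interlacing, the $a_i$ span $R^2$ and have a linear dependence with positive coefficients. So $\ker U$ is spanned by an interior point of $\operatorname{pos}(y_i)$. The same holds for $V$ and $(z_i)$.

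**Proposition 4.2.** Let $(y_i)$ be an $m$-gon, $K=\operatorname{pos}(y_i)$, and let $z_i=y_i\times y_{i+1}$ be the generators of $K^*$. If $(y_i)$ and $(z_i)$ have an interlacing, then $K$ is admissible.

**Proof:** Let $o\in\operatorname{int}K$ span $\ker U$ and let $p\in\operatorname{int}K^*$ span $\ker V$. Choose $G$ with $VG=I$ and put
$$M^T=-GU+t\,pp^T,\qquad t>0 .$$
Then $VM^T=-U$ and $M^To=t(p^To)p$. So $M$ is nonsingular, and $p$ is interior to $F^\triangle+M^TF$ for $F=K$ and for $F=\{0\}$.

Each $a_i$ is a positive combination of $b_{i-1}$ and $b_i$, and each $b_i$ is a positive combination of $a_i$ and $a_{i+1}$. Hence every other face $F$ has points $y\in\operatorname{ri}F$ and $v\in\operatorname{ri}F^\triangle$ with $Uy=Vv$. Then $v-GUy=\lambda p$ for some $\lambda$, and
$$v+M^Ty=(\lambda+t\,p^Ty)\,p .$$
For large $t$ these finitely many coefficients are positive, so $p\in\operatorname{ri}(F^\triangle+M^TF)$. The span of this cone contains $\ker V$ and is mapped by $V$ onto $R^2$, so it is $R^3$. Thus (3.2b) holds. ∎

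**Proposition 4.3.** Any two $m$-gons with $m\le8$ have an interlacing.

**Proof:** Call an interlacing of two octagons *central* if
$$\alpha_{i+3}-\alpha_i<\pi\quad\text{and}\quad\beta_{i+3}-\beta_i<\pi\quad\text{for all }i .$$
It suffices to show that any two octagons have a central interlacing. Indeed, for $m<8$ we may insert new extreme rays at corresponding places in both $m$-gons, at most two between consecutive old ones. A central interlacing of the resulting octagons restricts to an interlacing of the $m$-gons.

The space of pairs of octagons is connected. The pairs having a central interlacing form an open subset, which contains a pair of regular octagons. We prove that this subset is closed.

*Step 1: central points.* For an octagon $y=(y_i)$, let $Z(y)$ be the set of nonzero $o\in\operatorname{pos}(y_i)$ with $[o,y_i,y_{i+3}]\ge0$ for all $i$. The $i$-th of these functionals is negative at $y_{i+1},y_{i+2}$ and positive at $y_{i+4},\dots,y_{i+7}$. Therefore $Z(y)$ lies in the interior of $\operatorname{pos}(y_i)$.

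Moreover, some point $o^*$ makes all eight functionals positive. By Helly's theorem in a plane cross-section, it is enough to check any three. Each cuts off three consecutive edges. If some edge is cut off by none of the three, its midpoint will do. Otherwise the indices are $0,3,6$, up to rotation. Then $y_3+y_6+c$ will do, where $c$ is the crossing of the diagonals $y_0y_3$ and $y_6y_1$.

If $o$ is the cross product of the rows of $U$, then $\det(Us,Ut)=[o,s,t]$. For a central interlacing, this $o$ belongs to $Z(y)$.

*Step 2: passing to the limit.* Let pairs with central interlacings converge to a pair of octagons $(y,z)$. Apply a common orientation-preserving linear map to $U$ and $V$, and rescale $U$, so that $V$ has orthonormal rows and $\|U\|=1$. Pass to a convergent subsequence, and denote the limits again by $U,V$.

The cross product of the rows of $V$ lies in $Z(z)$. So the sectors $\operatorname{pos}(b_{i-1},b_i)$ are nondegenerate and go once around the origin. Also $a_i\in\operatorname{pos}(b_{i-1},b_i)$.

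Suppose that $U$ had rank one. At most two of the $a_i$ would vanish, and each of the two rays of its range lies in at most two sectors. This accounts for only six indices. So $U$ has rank two, and the cross product $o$ of its rows lies in $Z(y)$. The limiting arguments therefore satisfy
$$\alpha_i\le\beta_i\le\alpha_{i+1},\quad\alpha_i<\alpha_{i+1},\quad\beta_i<\beta_{i+1},\quad\alpha_{i+3}\le\alpha_i+\pi,\quad\beta_{i+3}\le\beta_i+\pi .\tag{4.1}$$

*Step 3: the alternative.* Regard the *gaps*
$$g_{2i}=\beta_i-\alpha_i,\qquad g_{2i+1}=\alpha_{i+1}-\beta_i$$
and the *determinants* $\det(a_i,a_{i+3})$, $\det(b_i,b_{i+3})$ as smooth functions of $(U,V)$. All are nonnegative at the limit. If some direction gives every vanishing one a positive derivative, a small step in it yields a central interlacing of $(y,z)$.

Suppose there is no such direction. By Gordan's theorem,

(4.2) some nontrivial nonnegative combination of the gradients of the vanishing functions is zero.

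Let $S$ be the set of integers $k$ for which $g_k$ has positive weight in (4.2). It is periodic with period 16. By (4.1), it contains no two consecutive integers.

For $u,\ell\in R^3$, consider the variation
$$U_\varepsilon=U(I-\varepsilon u\ell^T).\tag{4.3}$$
The adjugate of $I-\varepsilon u\ell^T$ is $(1-\varepsilon\ell^Tu)I+\varepsilon u\ell^T$. Thus
$$\det(U_\varepsilon s,U_\varepsilon t)=(1-\varepsilon\ell^Tu)[o,s,t]+\varepsilon(\ell^To)[u,s,t],$$
and a vanishing determinant $\det(a_i,a_{i+3})$ has derivative
$$(\ell^To)\,[u,y_i,y_{i+3}].\tag{4.4}$$
Take $u=o^*$ and $\ell=o$, and vary $V$ in the analogous way. Every vanishing determinant then has a positive derivative, so (4.2) forces $S\neq\emptyset$.

*Step 4: the case in which no two elements of $S$ differ by 7.* By periodicity, none differ by 9 either. For $k\in S$, let $\gamma_k$ be the common value of the two angles in $g_k$. It is strictly increasing on $S$, and $\gamma_{k+16}=\gamma_k+2\pi$.

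Let $k,l\in S$ have opposite parity. We claim that $l-k\le5$ implies $\gamma_l<\gamma_k+\pi$. If $k=2i$, then $\gamma_l\le\beta_{i+2}<\beta_i+\pi$. If $k=2i+1$, then $\gamma_l\le\alpha_{i+3}<\alpha_{i+1}+\pi$. Applying the claim to $l$ and $k+16$ shows that $l-k\ge11$ implies $\gamma_l>\gamma_k+\pi$.

Consider the points $(k+8j,\gamma_k+j\pi)$, with $k\in S$ and $j$ an integer, and give each the parity of $k$. By the preceding paragraph, two points of opposite parity differ by at least 3 in the first coordinate, and differ strictly in the same direction in the second. So no even angle equals an odd angle modulo $\pi$. Nor can four angles alternate in parity around $R/\pi\mathbb Z$, since one circuit would increase the first coordinate by at least 12 rather than by 8.

The even and odd angles therefore lie in disjoint arcs of $R/\pi\mathbb Z$. Hence some quadratic form on $R^2$ is negative in the even directions and positive in the odd ones. Write it as $a\mapsto\det(a,Ba)$, and replace $U$ by $(I+\varepsilon B)U$. The derivative of $\alpha_i$ is $\det(a_i,Ba_i)/\|a_i\|^2$. So every $g_k$ with $k\in S$ has a positive derivative, while the vanishing determinants stay zero. This contradicts (4.2).

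*Step 5: the case in which two elements of $S$ differ by 7.* Replacing the pair $(y_i),(z_i)$ by $(z_i),(y_{i+1})$ preserves (4.1) and shifts the numbering of the gaps by one. We may therefore assume that $0,7\in S$, so that $1,6,8,15\notin S$. Now
$$\alpha_4=\beta_3\le\beta_0+\pi=\alpha_0+\pi,$$
so $\det(a_0,a_3)$ and $\det(a_1,a_4)$ are positive.

Keep $V$ fixed and use (4.3) with $u=y_2$ and
$$\ell=\begin{cases}y_5\times y_6&\text{if }13\notin S,\\ y_6\times y_7&\text{if }13\in S\text{ and }10\notin S,\\ y_5\times y_7&\text{if }10,13\in S.\end{cases}$$
In each case $\ell$ is positive on $y_0,\dots,y_4$. Also $\ell^To$ equals $\det(a_5,a_6)$, $\det(a_6,a_7)$ or $\det(a_5,a_7)$, and so is positive. The number $[y_2,y_i,y_{i+3}]$ is negative only for $i=0,1$. By (4.4), no vanishing determinant has a negative derivative.

Denoting derivatives by dots, we have $\dot g_{2i}=-\dot\alpha_i$ and $\dot g_{2i-1}=\dot\alpha_i$, and $\dot\alpha_i$ has the sign of $(\ell^Ty_i)\det(a_2,a_i)$. It follows that
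$$\dot g_0,\ \dot g_2,\ \dot g_5,\ \dot g_7>0,\qquad\dot g_3=\dot g_4=0 .$$
It remains to examine $k=9,\dots,14$. By (4.1), $\det(a_2,a_5)\ge0\ge\det(a_2,a_7)$.

- In the first case, $\dot g_9=\dots=\dot g_{12}=0$, $13\notin S$ and $\dot g_{14}\ge0$.
- In the second, $\dot g_9\ge0$, $10\notin S$ and $\dot g_{11}=\dots=\dot g_{14}=0$.
- In the third, $9,11,12,14\notin S$ and $\dot g_{10}=\dot g_{13}=0$.

Every function with positive weight in (4.2) thus has a nonnegative derivative, and $\dot g_0>0$. This again contradicts (4.2), and closedness follows. ∎

**Theorem 4.4.** Let $m\ge3$. The following are equivalent:

(4.5a) Every proper polyhedral cone in $R^3$ with $m$ facets is admissible.

(4.5b) $m\le8$.

In particular, the cone $K_9$ generated by the three unit vectors and the six permutations of $(6,3,-1)$ has nine facets and is not admissible.

**Proof:** (4.5b) ⇒ (4.5a). Combine Propositions 4.2 and 4.3.

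(4.5a) ⇒ (4.5b). Put $e=(1,0,0)$ and $f=(6,3,-1)$. The nine generators of $K_9$ have positive coordinate sums and satisfy
$$x_i+3x_j\ge0\quad(i\ne j),\qquad x_1+x_2+x_3+8x_i\ge0 .$$
Each satisfies two independent ones among these with equality. So $K_9$ is proper and all nine generators are extreme. For $m>9$, add further extreme rays while keeping these nine extreme. Let $K$ be the resulting cone, or $K_9$ itself if $m=9$.

Suppose that $K$ is admissible, with matrix $M$, and let $p$ be a common interior point as in (3.2b). Taking $F=\{0\}$ gives $p\in\operatorname{int}K^*$. Taking for $F$ the extreme ray through $y$ gives
$$p=v+\tau M^Ty,\qquad\tau>0,\quad v\in\operatorname{ri}F^\triangle .$$
Here $v^Ty=0$, and $v^Ty'>0$ for any generator $y'$ of another extreme ray. Define
$$T(u;s,t)=(u^TMs)(p^Tt)-(u^TMt)(p^Ts).$$
Substituting $\tau M^Ty=p-v$, we obtain
$$\tau\,T(y;y,y')=(p^Ty)(v^Ty')>0 .$$

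Let $\sigma$ be a permutation matrix. Adding the inequalities $T(y;y,y')>0$ for $(y,y')=(\sigma e,\sigma f)$ and for $(\sigma f,\sigma e)$ gives
$$T(\sigma d;\sigma e,\sigma f)>0,\qquad d=e-f=(-5,-3,1).\tag{4.6}$$
The form $T$ is trilinear and alternating in $s,t$. So $T(u;s,t)=u^TH(s\times t)$ for some matrix $H$. With $c=e\times f=(0,1,3)$, the left side of (4.6) equals $(\det\sigma)(\sigma d)^TH(\sigma c)$. Its sum over all six $\sigma$ is the entrywise inner product of $H$ with
$$\sum_\sigma(\det\sigma)\,(\sigma d)(\sigma c)^T .$$
This matrix has zero diagonal, and its other entries are $\pm[d,c,(1,1,1)]$. These also vanish, because $d+5(1,1,1)=2c$. Six positive numbers thus sum to zero, a contradiction. ∎

The same arguments give the best possible form of Theorem 2.2.

**Corollary 4.5.** Any two convex polygons with the same number $m\le8$ of vertices have balanced projective copies. No two projective copies of the nine-vertex cross-section of $K_9$ are balanced.

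**Proof:** Let $(z_i)$ be the facet normals of the cone over the first polygon, and $(y_i)$ the generators of the cone over the second. Up to positive factors, the outer normals of a projective copy of the first are $Vz_i$, and the vertices of a copy of the second are $Uy_i$, for linear maps $U,V$. After a common reflection if necessary, balanced copies therefore give an interlacing. For $K_9$ this is excluded by Proposition 4.2 and Theorem 4.4.

For $m\le8$, take an interlacing from Proposition 4.3. Choose linear functionals $\lambda$ and $\mu$ that are positive on the $y_i$ and the $z_i$ respectively. The polar of the polygon with vertices $Vz_i/\mu(z_i)$ is a projective copy of the first polygon. The polygon with vertices $Uy_i/\lambda(y_i)$ is a projective copy of the second. These two copies are balanced. ∎
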